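# The Covert Capacity Region of Finite-Dimensional Quantum Channels and the Price of a Pure Innocent State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study positive-rate covert communication over finite-dimensional memoryless quantum channels, with arbitrary entangled codewords and a trace-distance covertness constraint. We first determine the region of achievable message and key rates for every innocent state. The information quantities in the formula are regularized, but the covertness constraint is single-letter. In particular, given enough key, covertness costs no more than matching the warden's innocent output on average over the block.

We then let the designer choose the innocent state, but require it to be pure. Let $d_Z$ be the warden's output dimension and $C$ the ordinary classical capacity of the receiver's channel. For every channel, some pure innocent state allows covert communication without a key at rate $C-O(\log d_Z)$, whatever the other dimensions are. The loss is $O(1)$ when $C\ge\log^2d_Z$. Measured from the Holevo capacity, the worst-case loss is $(2+o(1))\log d_Z$. Classical channels with a designed innocent symbol admit no such bound, even with three warden outputs.

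## I. Introduction

Over many memoryless channels, only about $\sqrt n$ bits can be hidden in $n$ channel uses [2]–[4]. A positive rate becomes possible when the warden's innocent output can be imitated by inputs that the receiver can tell apart. ZivariFard, Wang, and Ashikhmin [1] investigate when this happens. For classical and classical-quantum channels, they find that it helps to have an input that is large compared with the warden's output, and to choose the innocent symbol well.

For quantum channels, they give an inner bound and observe that a mixed innocent state can always be imitated. They also point out that their counting arguments do not carry over to quantum inputs, and they treat pure innocent states through examples. Two questions remain:

- What is the covert capacity region when codewords may be entangled? Entanglement can help the receiver [8], but it creates correlations that the warden may detect.
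- If the innocent state must be pure, does a small warden output guarantee a positive covert rate, and how much of the ordinary capacity survives?

### A. Our Contributions

We answer both questions for finite-dimensional channels.

Theorem 1 shows that the regularization of the inner bound in [1] is the capacity region. Moreover, it suffices to use ensembles whose average is a tensor power $\rho^{\otimes n}$, where $\rho$ imitates the innocent state in one channel use. Some regularization is to be expected, since a trivial warden leaves the ordinary classical capacity. The main step removes the correlations of an ensemble's average at no cost in rate.

Theorem 2 shows that every channel has a pure innocent state whose keyless covert capacity is at least
$$C-O\!\left(1+\min\{\log d_Z,\ (\log^2d_Z)/C\}\right),$$
with an absolute implied constant. No assumption is made on the structure of the channel. The proof rests on a fact about ordinary capacity: deleting $D$ input dimensions lowers it by only $O(1+\log D)$.

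Theorem 3 identifies the worst-case loss as $(2+o(1))\log d_Z$ when the benchmark is the Holevo capacity, which equals $C$ for additive channels. Against $C$ itself, we determine the order $\Theta(\log d_Z)$ but not the constant.

### B. State of the Art

The positive-rate covert capacity of a classical channel appears in [4] for identical outputs, and the full classical region appears in [1]. Classical-quantum channels are studied in [5], [6], where converses for entangled inputs are not covered. Positive rates over quantum multiple-access channels are studied in [7]. For general point-to-point quantum channels, the closest result we know is the inner bound [1, Theorem 11]. A pure state that cannot be imitated is called *uniquely determined among all states* in tomography, and our tightness example uses the observables of Chen et al. [9].

The proofs borrow several ideas:

- Supporting hyperplanes of convex roofs were used by Shor [10], and letter-by-letter replacement by Leung and Smith [11].
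- Our permutation calculation is a quantum version of one for the broken sample problem [12].
- Lemma 1 is related in spirit to bounds on the entanglement of superpositions [13].
- Lemma 3 combines the orthogonalization of Knill, Laflamme, and Viola [14] with Bárány's exchange argument [15].
- The sharp constant uses Gromov's waist theorem [16], [17].

### C. Notation

Logarithms are to base 2. Entropy, mutual information, and relative entropy are denoted by $S$, $\mathbb I$, and $\mathbb D$. The trace, Hilbert–Schmidt, and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$. System $B$ has dimension $d_B$. For a unit vector $|\psi\rangle$, we write $\psi=|\psi\rangle\langle\psi|$. Standard entropy inequalities and coding theorems can be found in [18]. Constants are not optimized.

### D. Paper Organization

Section II gives the model, and Section III the capacity region. Section IV treats pure innocent states, and Section V finds the sharp constant. Section VI concludes. Two longer proofs are in the appendices.

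## II. Problem Statement

Let $\mathcal N_{X\to YZ}$ be a channel between finite-dimensional systems, with $d_Z\ge2$. Its marginals $\mathcal N_Y$ and $\mathcal N_Z$ lead to the receiver and the warden. The innocent state is $\rho_0$, and $\sigma_0\triangleq\mathcal N_Z(\rho_0)$.

**Definition 1.** A $(2^{nR},2^{nR_K},n)$ code assigns an arbitrary state on $X^n$ to each message $M$ and key $K$, which are independent and uniform. The receiver measures $Y^n$ knowing $K$. The pair $(R,R_K)$ is *achievable* if some sequence of codes has vanishing average error probability and $\|\rho_{Z^n}-\sigma_0^{\otimes n}\|_1\to0$, where $\rho_{Z^n}$ is the warden's state averaged over $M$ and $K$. The *covert capacity region* $\mathcal C(\rho_0)$ is the closure of the set of achievable pairs.

This is the model of [1]. Let $C_K(\rho_0)$ be the largest message rate in $\mathcal C(\rho_0)$. Let $C_0(\rho_0)$ be the supremum of the rates achievable with no key. The ordinary classical capacity and the one-letter Holevo capacity of $\mathcal N_Y$ are $C$ and $\chi$, so that $\chi\le C\le\log d_X$.

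**Definition 2.** An *$\ell$-letter ensemble* is a state $\sum_up(u)|u\rangle\langle u|_U\otimes\omega_u$, with $U$ finite and each $\omega_u$ a state on $X^\ell$. Its *average* is $\sum_up(u)\omega_u$. Its *mean letter* is the arithmetic mean of the $\ell$ one-letter marginals of the average. Its *entropy pair* is $\frac1\ell\big(S(Y^\ell|U),S(Z^\ell|U)\big)$.

We use three known facts.

**Fact 1** ([1, Theorem 11 and its proof]). Suppose a one-letter ensemble has average $\rho$ with $\mathcal N_Z(\rho)=\sigma_0$. Then all pairs with $R<\mathbb I(U;Y)$ and $R_K>[\mathbb I(U;Z)-\mathbb I(U;Y)]^+$ are achievable. The proof needs only $R<\mathbb I(U;Y)$ and $R+R_K>\mathbb I(U;Z)$. Hence $C_0(\rho_0)\ge\mathbb I(U;Y)$ whenever $\mathbb I(U;Y)>\mathbb I(U;Z)$.

**Fact 2.** The mutual information of a mixture of two bipartite states differs by at most one bit from the same mixture of their mutual informations. This follows from the chain rule applied to the classical bit that selects the state.

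**Fact 3** ([11], with the continuity bound of [19]). In a given $\ell$-letter ensemble, replace the channel $X\to B$ acting on letter $i$ by another one, for each $i$. Suppose the two channels give outputs within $\epsilon_i$ in trace norm on every extension of the $i$th marginal of the average. Then $S(B^\ell|U)$ changes by at most $\sum_if(\epsilon_i)$. Here $f$ is concave, increasing, and continuous, has $f(0)=0$, and depends only on $d_B$. Indeed, the $i$th replacement changes only the entropy of $B_i$ conditioned on $U$ and the other outputs.

## III. The Covert Capacity Region

For a state $\rho$ on $X$, let $\mathcal E(\rho)$ be the closure of the set of entropy pairs of ensembles with average exactly $\rho^{\otimes n}$, over all $n\ge1$. This set is compact. It is convex because two ensembles can be repeated to a common length and then mixed, with the choice recorded in $U$. Define
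$$\mathcal I(\rho)\triangleq\big\{\big(S(\mathcal N_Y(\rho)),S(\mathcal N_Z(\rho))\big)-e:\ e\in\mathcal E(\rho)\big\}.$$
Thus $\mathcal I(\rho)$ is the closure of the pairs $\frac1n\big(\mathbb I(U;Y^n),\mathbb I(U;Z^n)\big)$ of these ensembles.

**Theorem 1 (Covert Capacity Region).** *For every finite-dimensional channel and every innocent state,*
$$\mathcal C(\rho_0)=\bigcup_{\rho:\ \mathcal N_Z(\rho)=\sigma_0}\ \bigcup_{(i_Y,i_Z)\in\mathcal I(\rho)}\big\{(R,R_K):\ 0\le R\le i_Y,\ R_K\ge[i_Z-i_Y]^+\big\}.\tag{1}$$

The converse depends on the following result, proved in Appendix A.

**Proposition 1 (Removing Correlations).** *Consider a sequence of ensembles, of any lengths, whose mean letters converge to $\rho$ and whose entropy pairs converge to $e$. Then $e\in\mathcal E(\rho)$. In particular, the entropy pair of any ensemble with mean letter $\rho$ belongs to $\mathcal E(\rho)$.*

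*Proof of Theorem 1.* Proposition 1 implies that $\{(\rho,e):e\in\mathcal E(\rho)\}$ is compact, so the right side of (1) is closed.

For achievability, an ensemble with average $\rho^{\otimes n}$ gives the warden exactly $\sigma_0^{\otimes n}$. Apply Fact 1 to $\mathcal N^{\otimes n}$, and fill any remaining channel uses with $\rho_0$.

For the converse, regard each code in an achieving sequence as an ensemble with $U=(M,K)$ and mean letter $\bar\rho_n$. Pass to a subsequence on which $\bar\rho_n\to\rho$ and the entropy pairs converge to $(e_Y,e_Z)$. Covertness and monotonicity of the trace distance give $\mathcal N_Z(\rho)=\sigma_0$. Moreover,
$$nR\overset{(a)}\le\mathbb I(U;Y^n)+o(n)\overset{(b)}\le nS(\mathcal N_Y(\bar\rho_n))-S(Y^n|U)+o(n),$$
$$n(R+R_K)+o(n)\ge\mathbb I(U;Z^n)\overset{(c)}\ge nS(\sigma_0)-S(Z^n|U)-o(n).$$
Here (a) uses Fano's inequality and the Holevo bound, (b) uses subadditivity and concavity of entropy, and (c) uses covertness and Fannes' inequality.

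By Proposition 1, the pair $(i_Y,i_Z)=(S(\mathcal N_Y(\rho))-e_Y,\ S(\sigma_0)-e_Z)$ lies in $\mathcal I(\rho)$. We have shown that $R\le i_Y$ and $R_K\ge i_Z-R\ge i_Z-i_Y$. ∎

Let $\Gamma(\rho)\triangleq\max\{i_Y:(i_Y,i_Z)\in\mathcal I(\rho)\}$.

**Corollary 1.** *The function $\Gamma$ is concave and upper semicontinuous, and $\max_\rho\Gamma(\rho)=C$. It equals the supremum of $\mathbb I(U;Y^\ell)/\ell$ over all ensembles with mean letter $\rho$. Furthermore,*
$$C_K(\rho_0)=\max\{\Gamma(\rho):\mathcal N_Z(\rho)=\sigma_0\},\tag{2}$$
*and $C_0(\rho_0)=C_K(\rho_0)$ whenever $C_K(\rho_0)>\log d_Z$.*

*Proof.* For an ensemble with mean letter $\rho$, Proposition 1 gives
$$\mathbb I(U;Y^\ell)\le\ell S(\mathcal N_Y(\rho))-S(Y^\ell|U)\le\ell\,\Gamma(\rho).$$
This proves the supremum formula, since the reverse inequality holds by definition. Concavity follows by mixing ensembles, and $\sup\Gamma=C$ by the Holevo–Schumacher–Westmoreland theorem. Upper semicontinuity follows from the compactness noted above, and (2) follows from (1). The last claim follows from Fact 1, because $\mathbb I(U;Z^n)\le n\log d_Z$. ∎

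**Remark 1 (Mixed Innocent States).** If $\rho_0$ maximizes $\Gamma$, then $C_K(\rho_0)=C$ for every warden. Thus a suitable mixed innocent state and enough key make covertness free.

**Remark 2 (Ordinary Capacity).** Let $W$ be a Stinespring isometry of $\mathcal N_Y$, and let $E_C$ denote entanglement cost between its output and environment. By [20], [21], $\Gamma(\rho)=S(\mathcal N_Y(\rho))-E_C(W\rho W^\dagger)$. Corollary 1 therefore gives
$$C=\max_\rho\big[S(\mathcal N_Y(\rho))-E_C(W\rho W^\dagger)\big],$$
with the maximum over one-letter states. This is the regularized counterpart of the identity of Matsumoto, Shimono, and Winter [20].

## IV. Designing a Pure Innocent State

**Theorem 2 (Price of a Pure Innocent State).** *There is an absolute constant $c$ such that every finite-dimensional channel with $C>0$ has a pure innocent state $\psi$ with*
$$C_0(\psi)\ \ge\ C-17-c\min\Big\{\log d_Z,\ \frac{\log^2d_Z}{C}\Big\}.\tag{3}$$

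**Remark 3 (Comparison with Classical Channels).** Give a classical channel a noiseless receiver, and place its $d_X$ warden distributions at distinct points of a circle in the ternary simplex. No point is a mixture of the others. Every innocent symbol then has covert capacity zero, although $C=\log d_X$ is arbitrarily large. With quantum inputs, a superposition can play the role of a random innocent symbol. Theorem 2 shows that this remains possible when the warden can observe interference.

We first show that few input dimensions cannot matter much to the receiver. Let $P$ be a projector on $X$, and let $Q=I-P$. For a state $\omega$ on $AX$, where $A$ is any finite-dimensional reference system, put
$$t=\operatorname{Tr}P\omega,\qquad w=1-t,\qquad\omega_P=P\omega P/t,\qquad\omega_Q=Q\omega Q/w.$$
Write $J(\omega)$ for $\mathbb I(A;Y)$ after $\mathcal N_Y$ acts. Terms of weight zero are omitted below.

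**Lemma 1.** *For every $\omega$ and $P$,*
$$\sqrt{J(\omega)}\le\sqrt{w\,(J(\omega_Q)+3)}+\sqrt{t\,(J(\omega_P)+3)}.\tag{4}$$
*If $\operatorname{rank}P\le D$, where $D\ge1$, then also*
$$|J(\omega)-wJ(\omega_Q)|\le7+6\sqrt t\,(\log D+4).\tag{5}$$

The proof is in Appendix B.

**Lemma 2 (Deleting Input Dimensions).** *Let $V\neq\{0\}$ be an input subspace of codimension at most $D$. Let $C_V$ be the classical capacity of $\mathcal N_Y$ restricted to $V$, and let $\lambda=\log D+4$. Then*
$$C-C_V\le17+\min\{12\lambda,\ 36\lambda^2/C_V\}.$$

*Proof.* Let $Q$ project onto $V$, and define a channel with an erasure flag by
$$\widetilde{\mathcal N}(\theta)=\mathcal N_Y(Q\theta Q)\oplus\operatorname{Tr}(P\theta)\,|\!\perp\rangle\langle\perp\!|.$$
For any $\omega_{AX}$, its output $\widetilde Y$ satisfies $0\le\mathbb I(A;\widetilde Y)-wJ(\omega_Q)\le1$. By (5),
$$|\mathbb I(A;Y)-\mathbb I(A;\widetilde Y)|\le8+6\lambda\sqrt t.\tag{6}$$

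Take any $n$-letter ensemble, and let $t_i$ be the weight of $P$ in letter $i$. Replace $\mathcal N_Y$ by $\widetilde{\mathcal N}$ one letter at a time. With $B$ denoting all outputs other than the $i$th,
$$\mathbb I(U;BY_i)=\mathbb I(U;B)+\mathbb I(UB;Y_i)-\mathbb I(B;Y_i).$$
The $i$th replacement leaves the first term unchanged. Applying (6) with $A=UB$ and with $A=B$ bounds the total change by $16+12\lambda\sqrt{t_i}$. Writing $\bar t=\frac1n\sum_it_i$, we obtain
$$\mathbb I(U;Y^n)\le\mathbb I(U;\widetilde Y^n)+n\big(16+12\lambda\sqrt{\bar t}\big).$$

The erasure pattern carries at most $n$ bits. Conditioned on a pattern with $m$ surviving letters, the inputs to those letters lie in $V^{\otimes m}$ and convey at most $mC_V$ bits. Hence $\mathbb I(U;\widetilde Y^n)\le n+n(1-\bar t)C_V$. It follows that
$$C\le C_V+17+\max_{0\le t\le1}\big(12\lambda\sqrt t-tC_V\big),$$
which gives the claim. ∎

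**Lemma 3 (Outputs of Pure States).** *Suppose $d_X>d_Z^4$. If every input subspace of codimension at most $d_Z^4$ supports a state with warden output $\sigma$, then $\sigma=\mathcal N_Z(\psi)$ for some pure state $\psi$.*

*Proof.* Put $m=d_Z^2$. Call a family of unit vectors *separated* if $\mathcal N_Z(|v_i\rangle\langle v_j|)=0$ for $i\ne j$. Taking traces shows that such vectors are orthogonal. Being separated from one given vector imposes at most $m$ complex linear conditions. Separated families of size $m$ therefore exist, and they form a compact set.

Choose such a family that minimizes the Hilbert–Schmidt distance from $\sigma$ to $\operatorname{conv}\{\mathcal N_Z(v_i)\}$. Let $\sigma'$ be the nearest point, and suppose $\sigma'\ne\sigma$.

The Hermitian matrices of unit trace on $Z$ form an affine space of dimension $m-1$. The point $\sigma'$ lies in a supporting hyperplane of the hull, of dimension $m-2$. By Carathéodory's theorem, $\sigma'$ is a mixture of at most $m-1$ of the outputs. Discard an unused vector.

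The vectors separated from the remaining ones form a subspace of codimension at most $m^2$. By hypothesis, $\sigma$ is a mixture of outputs of unit vectors in this subspace. One of them, $v$, must satisfy
$$\operatorname{Tr}\big[(\mathcal N_Z(v)-\sigma')(\sigma-\sigma')\big]\ge\|\sigma-\sigma'\|_2^2>0.$$
Adding $v$ gives a separated family whose hull is strictly closer to $\sigma$, a contradiction.

Thus $\sigma=\sum_ip_i\mathcal N_Z(v_i)$ for some probability vector $p$. Take $|\psi\rangle=\sum_i\sqrt{p_i}\,|v_i\rangle$. ∎

*Proof of Theorem 2.* Take $c=300^2$. If $C<300\log d_Z$, the right side of (3) is negative. Assume $C\ge300\log d_Z$, so that $d_X>d_Z^6$.

Apply Lemma 2 with $D=d_Z^6$, for which $\lambda\le10\log d_Z$. For every $V$ of codimension at most $d_Z^6$, its first bound gives $C_V\ge C-137\log d_Z\ge C/2$. Its second bound then gives
$$C_V\ge R^\star\triangleq C-17-7200\,(\log^2d_Z)/C.$$

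For each subspace $V$ of codimension at most $d_Z^4$, define
$$\mathcal K_V=\{\mathcal N_Z(\rho):\ \operatorname{supp}\rho\subseteq V,\ \Gamma(\rho)\ge R^\star\}.$$
By Corollary 1, these sets are compact and convex. They lie in an affine space of dimension $d_Z^2-1$.

Any $d_Z^2$ of these sets have a common point. Indeed, the corresponding subspaces intersect in a subspace $V'$ of codimension at most $d_Z^6$. Corollary 1, applied to the channel restricted to $V'$, gives a state on $V'$ with $\Gamma(\rho)=C_{V'}\ge R^\star$.

By Helly's theorem, some $\sigma$ belongs to every $\mathcal K_V$. Lemma 3 gives a pure $\psi$ with $\mathcal N_Z(\psi)=\sigma$, and (2) gives $C_K(\psi)\ge R^\star$. Finally, $R^\star\ge C-41\log d_Z>\log d_Z$, so $C_0(\psi)=C_K(\psi)$. ∎

A small freedom in the innocent state already gives a positive rate when $C$ is large enough.

**Corollary 2.** *There is an absolute constant $c'$ such that, for every channel, every pure $\psi_0$, and every $\epsilon\in(0,1)$, some pure $\psi$ satisfies*
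$$|\langle\psi|\psi_0\rangle|^2\ge1-\epsilon\qquad\text{and}\qquad C_K(\psi)\ge\epsilon\,(C-c'\log d_Z).$$

*Proof.* The subspace $V=\{v:\mathcal N_Z(|v\rangle\langle\psi_0|)=0\}$ is orthogonal to $\psi_0$ and has codimension at most $d_Z^2$. If $V=\{0\}$, then $C\le2\log d_Z$ and the claim is trivial.

Otherwise, Lemma 2, Theorem 2, and (2) give a pure $\psi'$ and a state $\rho'$ on $V$ with equal warden outputs and $\Gamma(\rho')\ge C-c'\log d_Z$. The vector $|\psi\rangle=\sqrt{1-\epsilon}\,|\psi_0\rangle+\sqrt\epsilon\,|\psi'\rangle$ has the same warden output as $(1-\epsilon)\psi_0+\epsilon\rho'$. Now use (2) and the concavity of $\Gamma$. ∎

## V. The Sharp Constant for the Holevo Capacity

**Theorem 3.** *(a) There is an absolute constant $c''$ such that every finite-dimensional channel has a pure innocent state $\psi$ with*
$$C_0(\psi)\ge\chi-2\log d_Z-3\log\log(2d_Z)-c''.$$
*(b) For every $d_Z\ge3$, some channel has $\chi\ge2\log d_Z-3$ and $C_K(\psi)=0$ for every pure $\psi$.*

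Thus the worst-case loss from $\chi$ is $(2+o(1))\log d_Z$, with or without a key. Since $C\ge\chi$, part (b) also shows that the order $\log d_Z$ in Theorem 2 is necessary.

**Remark 4 (Counting Dimensions).** Suppose the receiver has $\chi\ge\log d_X-O(1)$. Part (a) then gives a positive keyless rate once $d_X$ exceeds a constant times $d_Z^2\log^3(2d_Z)$. The example in part (b) has $d_X\approx d_Z^2/5$. So the principle of [1], that a large input permits positive covert rates, has a quantum form with a nearly quadratic threshold.

We use Gromov's Gaussian waist theorem [16], [17]. Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$. For continuous $f:\mathbb R^n\to\mathbb R^m$ with $m\le n$, there is a point $T$ such that
$$\gamma_n\{x:\operatorname{dist}(x,f^{-1}(T))\le r\}\ge\gamma_m\{y:|y|\le r\}\quad\text{for all }r>0.\tag{7}$$

**Lemma 4.** *Let $\omega$ be a one-letter ensemble with average $\rho$, and suppose $\epsilon\triangleq d_Z\sqrt{\|\rho\|_\infty/2}<1$. Then there is an ensemble $\omega'$ with $\frac12\|\omega-\omega'\|_1\le\epsilon$ whose average has the same warden output as some pure state.*

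*Proof.* Let $g$ be a circular complex Gaussian vector with $\mathbb Egg^\dagger=I$. The map $f(g)=\mathcal N_Z(\rho^{1/2}gg^\dagger\rho^{1/2})$ goes from a real space of dimension $2d_X$ to one of dimension $d_Z^2$. Since $\epsilon<1$, we have $d_Z^2<2d_X$.

Take $T$ from (7), and let $g'$ be a measurably chosen point of $f^{-1}(T)$ nearest to $g$. The real coordinates of $g$ have variance $1/2$, so $\mathbb E|g-g'|^2\le d_Z^2/2$.

Regard $\Psi=\rho^{1/2}g$ and $\Psi'=\rho^{1/2}g'$ as vectors in $L^2\otimes\mathbb C^{d_X}$. Then $\Psi$ purifies $\rho$, and $\|\Psi-\Psi'\|\le\epsilon$. Hence $\Psi'\ne0$, and its normalization has squared overlap at least $1-\epsilon^2$ with $\Psi$.

The normalized vector purifies $\rho'=\mathbb E\Psi'\Psi'^\dagger/\operatorname{Tr}T$, and $\mathcal N_Z(\rho')=T/\operatorname{Tr}T$. Any single realization of $\rho^{1/2}g'$, once normalized, has this same output.

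By Uhlmann's theorem, $\rho'$ has an extension to $UX$ whose squared fidelity with $\omega$ is at least $1-\epsilon^2$. Dephasing $U$ gives $\omega'$, and the Fuchs–van de Graaf inequality gives the distance bound. ∎

*Proof of Theorem 3(a).* We show that some pure $\psi$ satisfies
$$C_0(\psi)\ge\chi-2\log d_Z-3\log(\chi+2)-17.\tag{8}$$
This suffices when $\chi\le c\log d_Z$, with $c$ from Theorem 2. For larger $\chi$, Theorem 2 already gives $C_0(\psi)\ge\chi-17-\log d_Z$.

Put $D=\lceil d_Z^2(\chi+2)^3\rceil$. We may assume $\chi-\log D>16$, since otherwise (8) is trivial.

*Step 1: Averaging signals.* Take a pure-state ensemble $\{p_x,\phi_x\}$ that attains $\chi$, with average $\rho$. Let $U=(x_1,\dots,x_D)$ be i.i.d. according to $p$, and let $\omega_U=\frac1D\sum_i\phi_{x_i}$. Call this ensemble $\omega$, and use $U$ as the reference system in $J$. Revealing the index $i$ supplies at most $\log D$ bits, so $J(\omega)\ge\chi-\log D$.

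Let $\mathcal M$ be a completely positive, trace-nonincreasing map from $X$ to $B$. Suppose $\nu=\mathcal M(\rho)$ has rank $r$ and trace $q>0$. Since $\mathcal M(\phi_x)^2\le\mathcal M(\phi_x)$, independence gives $\mathbb E\,\mathcal M(\omega_U)^2\le\nu^2+\nu/D$.

Mutual information is at most the relative entropy to any product state, and $\mathbb D(\alpha\|\beta)\le\log\operatorname{Tr}\alpha^2\beta^{-1}$. Comparing $\mathcal M(\omega)/q$ with $p_U\otimes\nu/q$, we get
$$\mathbb I(U;B)_{\mathcal M(\omega)/q}\le\log\frac{\mathbb E\operatorname{Tr}[\mathcal M(\omega_U)^2\nu^{-1}]}q\le\log\Big(1+\frac r{qD}\Big).\tag{9}$$

*Step 2: Removing large eigenvalues.* Let $P$ project onto the eigenvalues of $\rho$ that exceed $1/D$. Then $t\ge\operatorname{rank}(P)/D$. If $t>0$, (9) with $\mathcal M(\cdot)=P(\cdot)P$ and data processing give $J(\omega_P)\le1$. Hence (4) yields
$$4<\sqrt{J(\omega)}\le\sqrt{w(J(\omega_Q)+3)}+2\sqrt t.$$
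Since $J(\omega_Q)\le\chi$, this gives $w\ge1/(\chi+2)$. By Cauchy–Schwarz, it also gives
$$J(\omega_Q)\ge J(\omega)-7\ge\chi-\log D-7.$$
Next, (9) with $\mathcal M(\cdot)=\mathcal N_Z(Q(\cdot)Q)$ shows that $\omega_Q$ has $\mathbb I(U;Z)\le\log(1+d_Z/(wD))\le1$.

*Step 3: Matching a pure state.* The average of $\omega_Q$ has operator norm at most $1/(wD)$. Lemma 4 therefore gives an ensemble $\omega'$ that imitates a pure state $\psi$ and satisfies
$$\delta\triangleq\tfrac12\|\omega_Q-\omega'\|_1\le1/(\chi+2).$$

We use the continuity argument of [19], [22]. Write $\omega_Q+\delta\theta_-=\omega'+\delta\theta_+$, where $\theta_\pm$ are ensembles, and apply Fact 2 to both sides after normalization. This gives
$$|J(\omega_Q)-J(\omega')|\le\delta\chi+2(1+\delta)\le4.$$
In the same way, $\mathbb I(U;Z)$ changes by at most $\delta\log d_Z+3\le4$. Thus $\omega'$ has
$$\mathbb I(U;Y)\ge\chi-\log D-11>5\ge\mathbb I(U;Z).$$
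Fact 1 now proves (8). ∎

*Proof of Theorem 3(b).* Let $d_X=\lfloor(d_Z^2+6)/5\rfloor\ge3$. By [9, Theorem 1], there are $5d_X-7\le d_Z^2-1$ observables $A_j$ whose expectations distinguish each pure state from every other state, pure or mixed.

Choose linearly independent traceless Hermitian matrices $E_j$ on $Z$. For small $\eta>0$, the map
$$\mathcal M(\rho)=(\operatorname{Tr}\rho)\,I/d_Z+\eta\sum_j\operatorname{Tr}(A_j\rho)E_j$$
has a positive Choi matrix and is a channel. With $d_Y=d_X$, set
$$\mathcal N(\rho)=(1-\eta)\,\rho\otimes I/d_Z+\eta\,(I/d_X)\otimes\mathcal M(\rho).$$

The only state that imitates a pure $\psi$ is $\psi$ itself. Since $\Gamma(\psi)=0$, equation (2) gives $C_K(\psi)=0$. As $\eta\to0$, we have $\chi\to\log d_X>2\log d_Z-\log5$. ∎

## VI. Conclusions

We determined the covert capacity region of every finite-dimensional quantum channel, in a regularized form with a single-letter covertness constraint. We also showed that a suitably chosen pure innocent state retains all but $O(\log d_Z)$ bits per use of the ordinary capacity, without a key. This order is optimal, and the leading constant is 2 when the loss is measured from the Holevo capacity. Whether the same constant holds for the regularized capacity remains open.

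## Appendix A: Proof of Proposition 1

The argument has two parts. First, an ensemble whose average has bounded second moment relative to $\rho^{\otimes n}$ is asymptotically no better than those with average $\rho^{\otimes n}$. Second, a random permutation produces such a bound.

### A. Stability of the Entropy Pairs

**Lemma 5.** *Suppose $\rho$ has full rank. Suppose also that, for some $b>0$, we have $\mathcal N_B^{\otimes n}(\omega)\ge b^nI$ for all $n$, all states $\omega$, and $B\in\{Y,Z\}$. Write $\Sigma_n=\rho^{\otimes n}$. Consider $n$-letter ensembles, along a sequence $n\to\infty$, whose averages $\bar\omega_n$ satisfy*
$$\sup_n\|\Sigma_n^{-1/4}\bar\omega_n\Sigma_n^{-1/4}\|_2<\infty.\tag{10}$$
*Then every limit point of their entropy pairs lies in $\mathcal E(\rho)$.*

*Proof.* Fix $a=(a_Y,a_Z)\in\mathbb R^2$, and let $e$ minimize $a\cdot e$ over $\mathcal E(\rho)$. Since $\mathcal E(\rho)$ is compact and convex, it suffices to show that each limit point $e'$ has $a\cdot e'\ge a\cdot e$.

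Fix $\kappa>0$. For a state $\omega$ on $X^n$, put $\nu_B=\mathcal N_B^{\otimes n}(\omega)$ and $h_B=-\frac1n\log\nu_B$. The spectrum of $h_B$ and the number $e_B$ lie in $[0,\beta]$, where $\beta=\log(1/b)$. Define
$$V(\omega)=\sum_B\operatorname{Tr}\nu_B(h_B-e_B)^2,\qquad F(\omega)=\sum_Ba_B\frac{S(\nu_B)}n+\kappa V(\omega).$$
Equivalently, $F(\omega)=\sum_B\operatorname{Tr}\nu_B\varphi_B(h_B)$ with $\varphi_B(x)=a_Bx+\kappa(x-e_B)^2$. Let $\widehat F(\bar\omega)$ be the minimum of $\sum_up(u)F(\omega_u)$ over ensembles with average $\bar\omega$. This is the convex envelope of $F$, and the minimum is attained.

*Step 1: Optimal ensembles have small $V$.* Take an ensemble with average $\rho^{\otimes m}$ and entropy pair $\tilde e$. Use $\lfloor n/m\rfloor$ independent copies, and pad with $\rho$.

Draw $U$, and then measure $h_B$ on $\nu_B$. The outcome is $1/n$ times a sum of independent bounded variables, so it converges to $\tilde e_B$ in mean square. Hence $\limsup_n\widehat F(\Sigma_n)\le a\cdot\tilde e+\kappa|\tilde e-e|^2$. Letting $\tilde e\to e$ gives $\limsup_n\widehat F(\Sigma_n)\le a\cdot e$.

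Now let $\{p(u),\omega_u\}$ attain $\widehat F(\Sigma_n)$, with all $p(u)>0$. Its entropy pair lies in $\mathcal E(\rho)$, so $\widehat F(\Sigma_n)\ge a\cdot e+\kappa\sum_up(u)V(\omega_u)$. Therefore
$$\sum_up(u)V(\omega_u)\to0.\tag{11}$$

*Step 2: The supporting hyperplane has small variance.* Since $\Sigma_n$ has full rank, there is a Hermitian $H$ with $\operatorname{Tr}H\omega\le\widehat F(\omega)$ for all states $\omega$, with equality at $\Sigma_n$. Each $\omega_u$ then minimizes $F(\omega)-\operatorname{Tr}H\omega$ over states, and the minimum is zero.

All outputs have full rank, so $F$ is smooth near the set of states. Its gradient at $\omega_u$ is
$$G_u=\sum_B(\mathcal N_B^{\otimes n})^\dagger\Big(\varphi_B(h_B)-\frac{\varphi_B'(h_B)}{n\ln2}\Big),$$
with $h_B$ evaluated at $\omega_u$. Put
$$\mu_u=\operatorname{Tr}(G_u-H)\omega_u=\operatorname{Tr}G_u\omega_u-F(\omega_u)=O(1/n).$$
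Here and below, implied constants depend only on $a$, $\kappa$, and $\beta$.

First-order optimality gives $G_u-H-\mu_uI\ge0$. This operator has zero expectation in $\omega_u$, so $(G_u-H-\mu_uI)\omega_u^{1/2}=0$. It follows that
$$\begin{aligned}
\|(H-a\cdot e)\omega_u^{1/2}\|_2
&\le\sum_B\big\|(\mathcal N_B^{\otimes n})^\dagger(\varphi_B(h_B)-a_Be_B)\,\omega_u^{1/2}\big\|_2+O(1/n)\\
&\overset{(a)}\le\sum_B\big(\operatorname{Tr}\nu_B(\varphi_B(h_B)-a_Be_B)^2\big)^{1/2}+O(1/n)\\
&\overset{(b)}=O\big(\sqrt{V(\omega_u)}+1/n\big).
\end{aligned}$$
Here (a) is the Kadison–Schwarz inequality, and (b) uses $|\varphi_B(x)-a_Be_B|\le(|a_B|+\kappa\beta)|x-e_B|$. Squaring, averaging over $u$, and using (11) gives $\operatorname{Tr}\Sigma_n(H-a\cdot e)^2\to0$.

*Step 3: Changing the average.* For Hermitian $A$, Cauchy–Schwarz gives $\|\Sigma_n^{1/4}A\Sigma_n^{1/4}\|_2^2\le\operatorname{Tr}\Sigma_nA^2$. Hence, by (10),
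$$|\operatorname{Tr}\bar\omega_n(H-a\cdot e)|\le\|\Sigma_n^{-1/4}\bar\omega_n\Sigma_n^{-1/4}\|_2\,\big(\operatorname{Tr}\Sigma_n(H-a\cdot e)^2\big)^{1/2}\to0.$$
If $e_n'$ is the entropy pair of the given ensemble, then
$$a\cdot e_n'+2\kappa\beta^2\ge\widehat F(\bar\omega_n)\ge\operatorname{Tr}H\bar\omega_n=a\cdot e-o(1).$$
Let $n\to\infty$, and then $\kappa\to0$. ∎

### B. Random Permutations

**Lemma 6.** *Let $\theta$ be a full-rank, swap-invariant state on two systems, with marginals $\rho$. Obtain $\bar\omega$ from $\theta^{\otimes n}$ by permuting the $n$ second systems uniformly at random, and let $\Sigma=\rho^{\otimes2n}$. Then $\|\Sigma^{-1/4}\bar\omega\Sigma^{-1/4}\|_2$ is bounded independently of $n$.*

*Proof.* Give the Hermitian matrices the inner product $\langle A,B\rangle=\operatorname{Tr}\rho^{1/2}A\rho^{1/2}B$. The map
$$T(A)=\rho^{-1/2}\operatorname{Tr}_1[(A\otimes I)\theta]\,\rho^{-1/2}$$
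satisfies $\langle B,T(A)\rangle=\operatorname{Tr}\theta(A\otimes B)$, so it is self-adjoint. It is positive and unital, so it does not increase the operator norm of Hermitian matrices. Its eigenvalues therefore lie in $[-1,1]$.

Since $\theta$ has full rank, $\theta=\delta\rho\otimes\rho+(1-\delta)\theta'$ for some $\delta\in(0,1)$ and some swap-invariant state $\theta'$ with the same marginals. Applying the preceding argument to $\theta'$ shows that the eigenvalues of $T$ on $I^\perp$ have modulus at most $1-\delta$.

Take an orthonormal eigenbasis $A_0=I,A_1,\dots,A_r$ with eigenvalues $s_0=1,s_1,\dots,s_r$. Then
$$(\rho\otimes\rho)^{-1/2}\,\theta\,(\rho\otimes\rho)^{-1/2}=\sum_js_jA_j\otimes A_j.$$
For a sequence $x\in\{0,\dots,r\}^n$, write $A_x=\bigotimes_iA_{x_i}$. Let $\mathcal T$ range over type classes, with letter counts $n_0,\dots,n_r$. Averaging over permutations gives
$$\Sigma^{-1/2}\bar\omega\Sigma^{-1/2}=\sum_{\mathcal T}\frac{\prod_js_j^{n_j}}{|\mathcal T|}\sum_{x,y\in\mathcal T}A_x\otimes A_y.$$
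The matrices $A_x\otimes A_y$ are orthonormal in the product inner product. Hence
$$\|\Sigma^{-1/4}\bar\omega\Sigma^{-1/4}\|_2^2=\sum_{\mathcal T}\prod_{j\ge1}s_j^{2n_j}\le\prod_{j\ge1}\frac1{1-s_j^2}.\qquad∎$$

### C. Ensembles with Mean Letter Exactly $\rho$

Restrict the input to $\operatorname{supp}\rho$, so that $\rho$ has full rank. Mix each marginal channel with a small amount of completely depolarizing noise. By Fact 3, this moves all entropy pairs by a uniformly small amount. Since $\mathcal E(\rho)$ is closed, it suffices to treat the noisy channels, which satisfy the hypothesis of Lemma 5.

Next, modify the given ensemble as follows.

1. Repeat it many times and pad with $\rho$, so that its length is $2^L$.
2. Permute its letters uniformly at random, and record the permutation in $U$.
3. With small positive probability, use $\rho^{\otimes2^L}$ instead, and record this choice in $U$.

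These changes preserve the mean letter and move the entropy pair by an arbitrarily small amount. The average is now permutation invariant and has full rank.

Let $\theta_j$ be its marginal on $2^j$ letters, so that $\theta_0=\rho$. Let $\mathcal E_j$ be the set $\mathcal E(\theta_j)$ for $2^j$ parallel channel uses, divided by $2^j$. The ensemble's entropy pair lies in $\mathcal E_L$. It remains to prove $\mathcal E_j\subseteq\mathcal E_{j-1}$.

Take any ensemble with average $\theta_j^{\otimes m}$, and repeat it to obtain average $\theta_j^{\otimes n}$, with $n$ a multiple of $m$. Split each block of $2^j$ letters into halves. Permute the $n$ second halves uniformly at random, and record the permutation in $U$. This does not change the entropy pair.

By Lemma 6, the new averages satisfy (10) relative to $\theta_{j-1}^{\otimes2n}$. Lemma 5, with blocks of $2^{j-1}$ letters treated as single letters, places the pair in $\mathcal E_{j-1}$. Taking closures proves the inclusion, and so $\mathcal E_L\subseteq\mathcal E_0=\mathcal E(\rho)$.

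### D. Mean Letters Converging to $\rho$

Let the mean letters be $\bar\rho_n\to\rho$, and let $\Pi$ project onto $\operatorname{supp}\rho$. Apply the channel $\Lambda(\theta)=\Pi\theta\Pi+\operatorname{Tr}[(I-\Pi)\theta]\,\rho$ to every input letter.

If letter $i$ has weight $t_i$ outside $\operatorname{supp}\rho$, the gentle measurement lemma bounds the disturbance of any extension by $3\sqrt{t_i}$. The mean of the $t_i$ tends to zero. By Fact 3 and concavity, the entropy pair changes by $o(1)$.

The new mean letter $\Lambda(\bar\rho_n)$ is supported on $\operatorname{supp}\rho$ and converges to $\rho$. Thus $\rho=(1-\epsilon_n)\Lambda(\bar\rho_n)+\epsilon_n\xi_n$ for some states $\xi_n$ and some $\epsilon_n\to0$. With probability $\epsilon_n$, send $\xi_n$ in every position instead, and record this choice in $U$.

The mean letter is now exactly $\rho$, and the entropy pair has again changed by $o(1)$. Part C and the closedness of $\mathcal E(\rho)$ complete the proof. ∎

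## Appendix B: Proof of Lemma 1

The case $t=0$ is immediate. For $t=1$, use $J(\omega)\le2\log\operatorname{rank}P$. Assume $0<t<1$.

Let $\nu,\nu_Q,\nu_P$ be the states on $AY$ produced by $\omega,\omega_Q,\omega_P$. For $E\ge0$ on $AY$, put $K=(\mathrm{id}\otimes\mathcal N_Y^\dagger)(E)$. The triangle inequality for $\|K^{1/2}(Q+P)\omega^{1/2}\|_2$ gives
$$\sqrt{\operatorname{Tr}\nu E}\le\sqrt{w\operatorname{Tr}\nu_QE}+\sqrt{t\operatorname{Tr}\nu_PE}.\tag{12}$$

For a state $\zeta$ on $Y$, to be chosen below, define the product state
$$\tau=\tfrac14(\nu_Q^A+\nu_P^A)\otimes(\nu_Q^Y+\zeta),$$
where superscripts denote marginals. For both of our choices of $\zeta$, the support of $\tau$ contains those of $\nu$, $\nu_Q$, and $\nu_P$. On this support, put $L=\log(\tau+\nu)-\log\tau$. Operator monotonicity of the logarithm gives $L\ge0$ and
$$J(\omega)\le\mathbb D(\nu\|\tau)\le\operatorname{Tr}\nu L.\tag{13}$$
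For every state $\alpha$ on this support,
$$\operatorname{Tr}\alpha L=\mathbb D(\alpha\|\tau)-\mathbb D\big(\alpha\|(\tau+\nu)/2\big)+1\le\mathbb D(\alpha\|\tau)+1.$$
Since $\tau\ge\frac14\nu_Q^A\otimes\nu_Q^Y$, it follows that
$$\operatorname{Tr}\nu_QL\le J(\omega_Q)+3.\tag{14}$$

*Proof of (4).* Choose $\zeta=\nu_P^Y$. Then (14) also holds with $P$ in place of $Q$. Combine these bounds with (12) and (13), taking $E=L$.

*Upper bound in (5).* Let $r=\operatorname{rank}P$, and choose $\zeta=\mathcal N_Y(P/r)$. The standard inequality $\omega_P\le r\,\omega_P^A\otimes P$ gives $\nu_P\le4D^2\tau$. Split $L$ into layers:
$$L=\sum_{j\ge0}E_j,\qquad E_j=\log(\tau+2^{-j}\nu)-\log(\tau+2^{-j-1}\nu).$$
Operator monotonicity gives $0\le E_j\le I$. Nonnegativity of relative entropy gives
$$\operatorname{Tr}\tau E_j\le\operatorname{Tr}\tau\big[\log(\tau+2^{-j}\nu)-\log\tau\big]\le\log(1+2^{-j})\le2^{1-j}.$$
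Thus $b_j\triangleq\operatorname{Tr}\nu_PE_j\le\min\{1,8D^22^{-j}\}$, and $\sum_j\sqrt{b_j}\le2\log D+8$.

Squaring (12) with $E=E_j$ gives $\operatorname{Tr}\nu E_j\le w\operatorname{Tr}\nu_QE_j+3\sqrt{tb_j}$. Sum over $j$, and use (13) and (14), to obtain
$$J(\omega)\le wJ(\omega_Q)+\eta,\qquad\eta\triangleq3+6\sqrt t\,(\log D+4).\tag{15}$$

*Lower bound in (5).* The state $\omega^\star=(Q-P)\omega(Q-P)$ has the same $t$ and $\omega_Q$ as $\omega$, so it also satisfies (15). Moreover, $\frac12(\omega+\omega^\star)=w\omega_Q+t\omega_P$. Applying Fact 2 to both sides gives
$$\tfrac12\big(J(\omega)+J(\omega^\star)\big)\ge wJ(\omega_Q)-2.$$
Hence $J(\omega)\ge wJ(\omega_Q)-4-\eta$, which completes the proof. ∎
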